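# Active Hypothesis Testing with Workers of Unknown Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active sequential hypothesis testing when each action is an unlimited pool of workers. A worker gives binary answers, can be questioned repeatedly with independent noise, and carries no individual guarantee. The decision maker knows only constraints on the mean squared bias of each pool, split by sign. We determine the minimax cost to first order as the scale $Q$ of these moments tends to zero, with the hypotheses, costs and error probability $\delta$ held fixed. It is $\log(1/Q)/(\sqrt{2\pi e}\,Q)$ times the value of a testing problem with Poisson observations. The result allows uncertain principal sets and unequal costs. The optimal screening rule, up to randomization at its boundary, keeps a worker while her agreeing pairs of answers outnumber her disagreeing pairs.

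For two hypotheses and one pool in which nobody is worse than random, the rule gives a policy that knows nothing about the pool and uses the minimax order $Q^{-1}\log(1/(Q\delta))$ of answers. In this case, for fixed $\delta\le1/4$, the best competitive ratio against a decision maker who knows the distribution of qualities is $\Theta(\log(1/Q))$.

## 1 Introduction

In active sequential hypothesis testing, which goes back to Chernoff [2], a decision maker chooses noisy actions until he can name the true hypothesis among $J$ candidates. The classical theory takes the law of every outcome as given. Cecchi and Hegde [1] asked how much of this knowledge can be dropped. In their model an action, or worker, reports whether the true hypothesis lies in her *principal set*, and is right with probability at least a known $\alpha_w>1/2$. They left open the treatment of uncertain principal sets and of unequal costs.

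In crowdsourcing and similar applications, even the guarantee $\alpha_w>1/2$ is hard to obtain. Many workers may answer at random. The useful ones may be numerous and weak, rare and strong, or spread over all levels. The decision maker must then find out whom to listen to, without knowing the correct answer.

Informally, our model is as follows. Each action is a class of workers. At each step the decision maker either hires a new worker or questions an earlier one again. A worker of quality $q$ has strength $(2q-1)^2$, and only information about average strengths is available. We ask what it costs to identify the hypothesis, and when a worker should be dismissed.

### 1.1 Related work

Most work on active testing assumes known distributions [2, 3, 4]. Albert [5] allows unknown parameters, for finitely many actions and vanishing error probability. In that limit the cost of discovering the good actions is of lower order. Here it is the leading term.

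Karger, Oh and Shah [6] introduced the *collective quality* $Q=\mathbb E(2q-1)^2$. They showed that order $Q^{-1}\log(1/\delta)$ answers per task are needed and suffice when workers are compared across many tasks. We have a single task.

The closest line of work concerns finding a biased coin in an infinite bag. Optimal procedures are known when the law of the biases is given [7, 8, 9]. Jamieson, Haas and Recht [10] treat two kinds of coins with unknown parameters, with bounds that are tight up to logarithmic factors. Their ordinary coins also have unknown bias, whereas zero bias is a known reference point for us. With this reference point we allow arbitrary laws, show that a logarithm is necessary, and find its constant. Lee and Valiant [11] estimate the fraction of positively biased coins when every coin has a known margin. The logarithmic cost of an unknown scale has an analogue in restart schedules [12].

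Several of our tools are borrowed. Prescribing the probability of survival given a sufficient statistic comes from Bernoulli factories [13, 14]. Square-root boundaries and the associated self-similar martingales go back to Breiman, Shepp and Davis [15, 16, 17]. For two hypotheses and known principal sets, our limiting observations are those of the attention model of Che and Mierendorff [18].

**Our contribution.** First, we give a dismissal rule with no parameters that retains a worker forever with probability exactly $(2q-1)^2$. Second, we prove a sharp inequality, valid for all bounded dismissal rules, that limits how well workers of different strengths can be detected at once. The rule attains it asymptotically. Third, we combine the two to find the first-order minimax cost as $Q\to0$, for any fixed number of hypotheses and classes. Finally, for two hypotheses, one pool with no worker worse than random, and fixed error, we determine up to constants both the cost for every known crowd and the price of not knowing it.

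## 2 Model

There are finitely many hypotheses $j\in\mathcal J$ and classes $w\in\mathcal W$. An answer from class $w$ costs $c_w>0$. Given the true hypothesis, a worker has a quality $q\in[1/2,1]$ and a sign $g$, equal to $1$ if the hypothesis is in her principal set and $-1$ otherwise. Her *bias* is $x=g(2q-1)$.

**Assumption 1.** *Class $w$ contains infinitely many workers, whose hidden biases are independent with law $F_w$ on $[-1,1]$. Classes are independent. Given the biases, all answers are independent, and a worker of bias $x$ gives answers in $\{-1,1\}$ with mean $x$.*

We call $(F_w)_w$ the *crowd*. For $s=\pm1$ define

$$Q_w^s=\int x^2\,\mathbb 1\{sx>0\}\,F_w(dx),\qquad Q_w=Q_w^{+}+Q_w^{-}.$$

Thus $Q_w$ is the collective quality of class $w$.

**Assumption 2.** *A scale $Q>0$ and disjoint nonempty compact sets $\mathcal A_j\subset[0,\infty)^{\mathcal W\times\{\pm1\}}$ are known. Under hypothesis $j$, the crowd can be any crowd with $(Q_w^s/Q)_{w,s}\in\mathcal A_j$.*

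Disjointness plays the role of global identifiability in [1]. For example, suppose that $Q_w=r_wQ$ and that a worker's principal set contains $j$ with probability $p_{j,w}$, independently of her quality. Then $\mathcal A_j$ is the single point with coordinates $r_wp_{j,w}$ and $r_w(1-p_{j,w})$. Known principal sets correspond to $p_{j,w}\in\{0,1\}$. Larger sets $\mathcal A_j$ express slack in these numbers.

Policies may randomize. Let $C_Q(\delta)$ be the infimum of the worst-case expected cost over policies that err with probability at most $\delta$ on every permitted crowd.

We compare this with the **Poisson problem**. Under hypothesis $j$ there is a parameter $a\in\mathcal A_j$. An action $(w,s,h)$, with *effort* $h\ge0$, costs $hc_w$ and returns an independent Poisson variable of mean $ha_w^s$. Let $\Pi(\delta)$ be its minimax expected cost at error $\delta$, over policies with a bounded number of actions.

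A large effort on every pair $(w,s)$ separates the sets $\mathcal A_j$, so $\Pi$ is finite. Mixing policies shows that it is convex, hence continuous on $(0,1)$. When the $\mathcal A_j$ are points, this is a testing problem with fully known distributions.

Throughout, logarithms are natural, $(y)_+=\max(y,0)$, and

$$\kappa=\sqrt{\frac{2}{\pi e}}\approx0.484,\qquad \Lambda=\frac{\kappa}{2}\,\frac{\log(1/Q)}{Q}=\frac{\log(1/Q)}{\sqrt{2\pi e}\,Q}.$$

## 3 The agreement rule

Consider one worker, with answers $Y_1,Y_2,\dots$ and partial sums $S_t$. Write $\mathbb P_x$ for their law when her bias is $x$. The unbiased estimate of $x^2$ is

$$U_t=\binom t2^{-1}\sum_{i<k\le t}Y_iY_k=\frac{S_t^2-t}{t(t-1)}.$$

It is positive exactly when agreeing pairs outnumber disagreeing pairs. Put $V_1=1$, and for $t\ge2$ put

$$V_t=(U_t)_+,\qquad \bar V_t=\mathbb E[V_{t-1}\mid S_t].$$

Given $S_t$, the last answer is $1$ with probability $(1+S_t/t)/2$, so $\bar V_t$ does not depend on $x$. For $t\ge3$ exchangeability gives $\mathbb E[U_{t-1}\mid S_t]=U_t$. Hence $\bar V_t\ge V_t$, which also holds for $t=2$.

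**Agreement rule.** After answer $t\ge2$, retain the worker with probability $V_t/\bar V_t$, taken to be zero if $V_t=0$.

She is always dismissed when $|S_t|\le\sqrt t$ and always retained when $|S_t|\ge1+\sqrt{t-1}$. Let $\tau$ be the number of answers at dismissal, and let $u_t=\mathbb E_0V_t$. The next lemma is proved in the supplementary material, Section B.

**Lemma 1.** *For $t\ge2$, $x\in[-1,1]$ and $s=\pm1$:*

*(a) $\mathbb P_x\{\tau>t\mid S_t\}=V_t$.*

*(b) $u_t\le1/(t-1)$, and $tu_t\to\kappa$.*

*(c) $x^2\le\mathbb P_x\{\tau>t\}\le x^2+u_t$. In particular $\mathbb P_x\{\tau=\infty\}=x^2$.*

*(d) The probability $r=\mathbb P_x\{\tau>t,\ sS_t>0\}$ satisfies*

$$\big|r-x^2\mathbb 1\{sx>0\}\big|\le u_t,\qquad r\le\frac{u_t}2+\frac{16|x|}{\sqrt t}+8x^2.$$

A new worker of class $w$ is therefore retained forever with probability $Q_w$, whatever the shape of $F_w$. If tenure is capped at $T$, a worker who answers at random takes up about $\kappa\log T$ answers on average.

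### 3.1 A lower bound on the sample size

No rule achieves this retention at a smaller first-order cost. Let $L_x(t)=\prod_{i\le t}(1+xY_i)$ be the likelihood ratio of bias $x$ against bias $0$. For $K>1$ let

$$\zeta_x=\min\{t:L_x(t)\ge K\}.$$

We think of a worker of bias $x$ as detected at time $\zeta_x$.

**Theorem 1.** *For every $\epsilon>0$ there is $K>1$ such that every bounded, possibly randomized, stopping time $\sigma$ satisfies*

$$\int_{-1}^{1}\mathbb P_x\{\zeta_x\le\sigma\}\,\frac{dx}{|x|^3}\ \le\ \frac{1+\epsilon}{\kappa}\,\mathbb E_0[\sigma].\tag{1}$$

*For no $K$ does (1) hold with a constant smaller than $1/\kappa$.*

The left side adds up the normalized detection probability $\mathbb P_x\{\zeta_x\le\sigma\}/x^2$ over logarithmic scales of $x$. Each scale must therefore be paid for separately. The proof, in Section A.1, embeds the answers in a Brownian motion and uses a potential that vanishes exactly where the agreement rule dismisses with certainty.

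## 4 From the rule to a testing policy

### 4.1 A policy that needs no information

Fix a class, $\epsilon\in(0,1/4]$ and $\delta\in(0,1/2]$. Put

$$b_i=4\log\frac{3\log^2(i+2)}{\delta},\qquad T_i=\lceil ib_i/\epsilon^2\rceil.$$

**Agreement Search.** Hire workers $i=1,2,\dots$ in turn. Apply the agreement rule to worker $i$ for at most $T_i$ answers. If she is still retained and $S_{T_i}^2\ge b_iT_i$, accept her and report the sign of $S_{T_i}$. Otherwise hire the next worker.

**Theorem 2.** *Under Assumption 1, for every $F_w$ with $Q_w>0$, Agreement Search stops almost surely. With probability at least $1-\delta$, the accepted worker has a nonzero bias of the reported sign. The expected number of hires is at most $(1+3\epsilon)/Q_w$, and the expected number of answers is at most*

$$\frac{(1+6\epsilon)\,\kappa\log(1/Q_w)+C_\epsilon\log(1/\delta)}{Q_w},$$

*where $C_\epsilon$ depends only on $\epsilon$.*

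The proof is in Section A.2.

### 4.2 The optimal cost

Our main result identifies the cost of the general problem.

**Theorem 3.** *Under Assumptions 1 and 2, fix $\mathcal J$, $\mathcal W$, the costs, the sets $\mathcal A_j$ and $\delta\in(0,1)$. As $Q\to0$,*

$$C_Q(\delta)=\big(\Pi(\delta)+o(1)\big)\,\frac{\log(1/Q)}{\sqrt{2\pi e}\,Q}.$$

The proof is in Section A.4. For the upper bound, we realize effort $h$ by screening about $h/Q$ workers with the agreement rule and counting the survivors of a chosen sign. For the lower bound, we take crowds whose nonzero biases have density proportional to $|x|^{-3}$ on each side of zero. Until a worker is detected her answers can be replaced by fair coins, and detections can be generated by Poisson actions. Theorem 1 bounds the effort this takes. The lower bound holds even if the decision maker is told that the crowd has this shape.

We give two consequences, proved in Section A.5. The **sign problem** has one class, unit cost and two hypotheses $s=\pm1$. Under hypothesis $s$, every bias satisfies $sx\ge0$ and the collective quality is $Q$. Agreement Search solves it without knowing $Q$.

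**Corollary 1.** *In the sign problem, for fixed $\delta<1/2$ and $Q\to0$,*

$$\big(1-\sqrt{2\delta}-o(1)\big)\,\kappa\,\frac{\log(1/Q)}Q\le C_Q(\delta)\le(1+o(1))\,\kappa\,\frac{\log(1/Q)}Q.$$

*For all $Q,\delta\le1/4$, $C_Q(\delta)$ is within universal constant factors of $Q^{-1}\log(1/(Q\delta))$.*

So the constant $\kappa$ in Theorem 2 cannot be lowered. The second consequence shows that, when signs are independent of qualities, not knowing the scale costs at most a factor two in the worst case.

**Corollary 2.** *Suppose that under hypothesis $j$ a worker of class $w$ has sign $1$ with known probability $p_{j,w}$, independently of her quality. Suppose that the vectors $(p_{j,w})_w$ are distinct, and that $Q_w\ge r_wQ$ with known $r_w>0$. Fix $\delta\in(0,1)$. Let $R(\delta)$ be the minimax cost of the classical problem in which action $w$ costs $c_w/r_w$ and returns $1$ with probability $p_{j,w}$, and $-1$ otherwise.*

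*For every $\epsilon>0$ there is a policy that does not depend on $Q$, has error at most $\delta$, and has expected cost at most $(2R(\delta)+\epsilon)\Lambda$ for all small $Q$. Every policy with error at most $\delta$ has worst-case expected cost at least $(R(\delta)-o(1))\Lambda$.*

For known principal sets, $R$ is the cost of a *noiseless* randomized decision tree. Up to a factor two, the choice between generalists and specialists raised in [1] then becomes a decision tree problem, with each question priced at cost divided by collective quality.

## 5 Comparison to existing algorithms

We make the comparisons in the sign problem, with $\delta\le1/4$ fixed. Let $G$ be the law of $|x|$.

**One answer per worker.** If every question goes to a new worker, the class is a single action in the sense of [1], with bias $\pm\int x\,G(dx)$. When a fraction $Q$ of the workers is perfect and the others answer at random, this bias is $\pm Q$. Any such policy, including majority voting and the IBAG policy of [1] used in this way, then needs order $Q^{-2}$ answers.

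**A decision maker who knows the crowd.** Let $\mathrm{OPT}(G)$ be the minimax cost when $G$ is known, as it is in [7, 8, 9]. Define

$$Q_*=\max_{x\in[0,1]}x^2\,G([x,1])\le Q.$$

**Theorem 4.** *In the sign problem with fixed $\delta\le1/4$, the following hold with constants depending only on $\delta$.*

*(a) For every $G$ with $Q_*>0$, $\mathrm{OPT}(G)=\Theta(1/Q_*)$.*

*(b) For every $G$ of collective quality $Q\le1/2$, Agreement Search with $\epsilon=1/4$ has expected cost $O(\log(1/Q))\,\mathrm{OPT}(G)$.*

*(c) Let $Q$ be small, and let a policy have error at most $\delta$ for all $G$ of collective quality $Q$. Then for some such $G$, supported on two points, its expected cost is $\Omega(\log(1/Q))\,\mathrm{OPT}(G)$.*

The proof is in Section C. Part (c) applies even to policies that know $Q$.

## 6 Discussion and conclusion

Guarantees on individual workers can be replaced by information about averages. In the worst case, and to first order, the crowd then acts as a family of Poisson sources, with $\Lambda$ answers buying one unit of effort. The same dismissal rule serves for all hypotheses, principal sets and costs. Only the allocation of effort depends on the problem.

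Theorem 3 fixes $J$ and $\delta$ as $Q\to0$, and it does not give $\Pi$ in closed form. When $\log(1/\delta)$ is comparable to $\log(1/Q)$, we have the order of the cost in the sign problem but not its constant. As in [1], repeated answers are conditionally independent, and the results do not cover workers who simply repeat their first answer.

# Supplementary material

## A Extended proofs

### A.1 Proof of Theorem 1

*A potential.* Let $v(z)=0$ for $|z|\le1$, and otherwise let

$$v(z)=2(z^2-1)\int_1^{|z|}\frac{e^{(y^2-1)/2}-y}{(y^2-1)^2}\,dy.$$

The numerator is nonnegative and has a double zero at $y=1$. So $v\ge0$, $v(1)=v'(1)=0$, and $v'$ is locally Lipschitz. For $z>1$ write $v=(z^2-1)f$. Then

$$\tfrac12v''-\tfrac12zv'+v=\frac{\big((z^2-1)^2e^{-z^2/2}f'\big)'}{2(z^2-1)e^{-z^2/2}}=\frac{\big(e^{-1/2}-ze^{-z^2/2}\big)'}{(z^2-1)e^{-z^2/2}}=1.$$

Moreover,

$$v(z)\sim2e^{-1/2}e^{z^2/2}|z|^{-3}\qquad(|z|\to\infty).\tag{2}$$

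In particular $\mathbb Ev(Z)<\infty$ for a standard normal $Z$.

Let $B$ be a standard Brownian motion, and put $\Phi_t=t\,v(B_t/\sqrt t)$ and $\Phi_0=0$. By Itô's formula, $\Phi$ has drift $\mathbb 1\{|B_t|>\sqrt t\}\le1$ for $t>0$. For a finite stopping time $\rho$ and $r>0$, localization and Fatou's lemma give $\mathbb E_0\Phi_{\rho\vee r}\le r\,\mathbb Ev(Z)+\mathbb E_0\rho$. Letting $r\to0$,

$$\mathbb E_0\Phi_\rho\le\mathbb E_0\rho.\tag{3}$$

*Embedding.* Give $B$ the drift $\mu$, and read off its successive displacements by $\pm1$. They are independent answers of bias $x=\tanh\mu$. Let $\rho$ be the time of displacement number $\sigma$. It is finite under every drift, and $\mathbb E_0\rho=\mathbb E_0\sigma$ by Wald's identity.

Let $A=\{\zeta_x\le\sigma\}$, $M_\mu=\exp(\mu B_\rho-\mu^2\rho/2)$ and $k=\sqrt K$. We have $\mathbb P_x(A)=\mathbb E_0[M_\mu;A]$ and $\mathbb P_x(A)\ge K\,\mathbb P_0(A)$. Therefore

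$$(1-1/k)\,\mathbb P_x(A)\le\mathbb P_x(A)-k\,\mathbb P_0(A)\le\mathbb E_0(M_\mu-k)_+.$$

Comparing power series gives $\mu^3\cosh\mu\le\sinh^3\mu$ for $\mu\ge0$, that is, $|x|^{-3}dx\le|\mu|^{-3}d\mu$. Integrating and rescaling $\mu$ by $\sqrt\rho$ gives

$$(1-1/k)\int_{-1}^1\mathbb P_x\{\zeta_x\le\sigma\}\frac{dx}{|x|^3}\le\mathbb E_0\big[\rho\,\psi_k(B_\rho/\sqrt\rho);\ \rho>0\big],\tag{4}$$

where $\psi_k(z)=\int_0^\infty(e^{y|z|-y^2/2}-k)_+\,y^{-3}dy$.

For $k\ge e$ the integrand vanishes when $y\le1/|z|$. Hence

$$\psi_k(z)\le e^{z^2/2}\int_{1/|z|}^\infty e^{-(y-|z|)^2/2}y^{-3}dy\sim\sqrt{2\pi}\,e^{z^2/2}|z|^{-3}.$$

Here the range $y\le|z|/2$ contributes at most $z^4e^{-z^2/8}$ to the integral, and dominated convergence handles the rest. By (2), the right side is asymptotic to $v(z)/\kappa$. Also $\psi_k(z)=0$ for $z^2\le2\log k$. So $\psi_k\le(1+\epsilon/2)v/\kappa$ everywhere once $k$ is large. Now (3) and (4) give (1).

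*Sharpness.* Take $\sigma=\tau\wedge T$. Since $\mathbb P_x\{\tau>T,\ L_x(T)<K\}\le Ku_T$, Lemma 1 gives $\mathbb P_x\{\zeta_x\le\sigma\}\ge x^2-Ku_T$. The integral over $|x|\ge T^{-1/2}$ is then at least $\log T-2K$, while $\mathbb E_0\sigma\sim\kappa\log T$. ∎

### A.2 Proof of Theorem 2

Write $Q$ for $Q_w$.

*Error.* The function $V_T\mathbb 1\{sS_T\ge\sqrt{bT}\}$ is nondecreasing in $sS_T$. If $sx\le0$, its mean is therefore at most its mean under $\mathbb P_0$. We have $V_T\le S_T^2/(T(T-1))$ and $\mathbb E_0S_T^4\le3T^2$. By the Cauchy–Schwarz and Hoeffding inequalities, this mean is at most $\sqrt3e^{-b/4}/(T-1)$.

By Lemma 1(a), worker $i$ is thus accepted with a sign $s$ satisfying $sx\le0$ with probability at most

$$\frac{2\sqrt3\,e^{-b_i/4}}{T_i-1}\le\frac{\delta}{3i\log^2(i+2)}.$$

These bounds sum to less than $\delta$.

*Hires.* When $S_{T_i}^2<b_iT_i$ we have $V_{T_i}\le b_i/T_i\le\epsilon^2/i$. By Lemma 1(a,c), worker $i$, once hired, is accepted with probability at least $Q-\epsilon^2/i$. This is at least $(1-\epsilon)Q$ for $i\ge\epsilon/Q$. The index $I$ of the accepted worker therefore satisfies

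$$\mathbb EI\le\frac\epsilon Q+\frac1{(1-\epsilon)Q}\le\frac{1+3\epsilon}Q,\qquad\mathbb P\{I\ge i\}\le e^{1-Qi/2}.$$

*Answers.* By Lemma 1(b,c), worker $i$, once hired, gives on average at most $QT_i+(1+\epsilon)\kappa\log T_i+C_\epsilon$ answers. Using $\log T_i\le\log(1/Q)+QT_i$, the total is at most

$$(1+\epsilon)\kappa\log(1/Q)\,\mathbb EI+C_\epsilon\sum_ie^{-Qi/2}(1+Qib_i).$$

The first term is at most $(1+5\epsilon)\kappa\log(1/Q)/Q$. Since $\log\log(i+2)\le\log\log(3/Q)+Qi$, the second is at most

$$C_\epsilon\,\frac{\log(1/\delta)+\log\log(3/Q)}Q.$$

Finally $C_\epsilon\log\log(3/Q)\le\epsilon\kappa\log(1/Q)+C'_\epsilon$. ∎

### A.3 A coupled system

Fix $K>1$ and a crowd with $F_w(\{0\})\ge1/2$ for all $w$. Let every worker of bias $x\ne0$ *announce* $x$ just after answer number $\zeta_x$. The policy ignores announcements, which serve only the analysis.

Consider a worker of class $w$ who has given $t-1$ answers and has not announced. The likelihood of the history factorizes over workers, so the posterior law of her bias is proportional to $L_x(t-1)\mathbb 1\{\zeta_x\ge t\}F_w(dx)$. The factor multiplying $F_w$ is at most $K$, and equals $1$ at $x=0$. Her next answer thus has mean at most $2K\int|x|\,dF_w$ in absolute value. Given that answer, her announcement has the sub-probability law

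$$Z^{-1}L_x(t)\mathbb 1\{\zeta_x=t\}F_w(dx),\qquad Z=\int L_x(t)\mathbb 1\{\zeta_x\ge t\}F_w(dx).\tag{5}$$

Since $L_x(t)\le2K$ when $\zeta_x\ge t$, we have $Z\ge1/2$ and $|Z-1|\le2KF_w(x\ne0)$.

In the *coupled system*, workers who have not announced answer with fair coins. Announcements follow (5), and workers who have announced answer with their announced bias.

**Lemma 1 (S).** *For a policy using at most $N$ answers, the histories of the real and coupled systems are within total variation distance $K\sqrt{2N}\max_w\int|x|\,dF_w$.*

*Proof.* An answer of mean $y$ has Kullback–Leibler divergence at most $y^2$ from a fair coin. All other transitions agree. Apply the chain rule and Pinsker's inequality. ∎

We also use the following observation. Draw in advance a stream of fair coins for each worker, and independently all other randomness. Given everything except the stream of worker $i$, the number $\sigma_i$ of her coins that get read is a stopping time of that stream. A change of measure gives

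$$\mathbb E_0\sum_{t\le\sigma_i}L_x(t)\mathbb 1\{\zeta_x=t\}=\mathbb P_x\{\zeta_x\le\sigma_i\}.\tag{6}$$

So Theorem 1 applies to each worker, however the policy interleaves them.

### A.4 Proof of Theorem 3

Write $\ell=\log(1/Q)$ and fix a small $\eta>0$. All estimates are uniform over the permitted crowds and over $a\in\bigcup_j\mathcal A_j$.

*Upper bound.* Put $T=\lceil\sqrt\ell/Q\rceil$. To carry out the action $(w,s,h)$:

1. Hire a Poisson number of workers of class $w$, with mean $h/Q$.
2. Dismiss those whose first answer is $-s$.
3. Apply the agreement rule to the others, for at most $T$ answers each, counting the first.
4. Return the number still retained.

The sum $S_t$ cannot vanish while a worker is retained, so it keeps its sign. Being retained after $t\ge2$ answers is therefore the event in Lemma 1(d). The count is Poisson with mean $h\tilde a_w^s$, where

$$|\tilde a_w^s-Q_w^s/Q|\le u_T/Q=O(\ell^{-1/2}).$$

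By Lemma 1(b,d) and $\int|x|\,dF_w\le\sqrt{Q_w}$, the expected number of answers per hire is at most

$$2+\frac12\sum_{t=2}^{T-1}u_t+32\sqrt{Q_wT}+8Q_wT=\Big(\frac\kappa2+o(1)\Big)\ell.$$

The action thus has expected cost at most $(1+o(1))hc_w\Lambda$.

Take a Poisson policy with error at most $\delta-2\eta$ and expected cost at most $\Pi(\delta-2\eta)+\eta$. Stop it before its cost exceeds a constant $H$. By Markov's inequality, a large $H$ adds at most $\eta$ to the error.

Poisson variables of means $ha$ and $h\tilde a$ can be coupled to differ with probability at most $h|a-\tilde a|$. Since the total effort is bounded, replacing $a=(Q_w^s/Q)$ by $\tilde a$ changes the error and the expected Poisson cost by $o(1)$. Hence

$$\limsup_{Q\to0}C_Q(\delta)/\Lambda\le\Pi(\delta-2\eta)+\eta.$$

Let $\eta\to0$.

*Lower bound.* Fix $\epsilon>0$ and take $K$ from Theorem 1. Define

$$x_0=\ell\sqrt Q,\qquad\beta=\frac Q{\log(1/x_0)},\qquad m(dx)=\beta\,|x|^{-3}\,\mathbb 1\{x_0\le|x|\le1\}\,dx.$$

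Then $\beta/\kappa=(1+o(1))/\Lambda$. On each side of zero, $m$ has second moment $Q$. Its mass on each side is therefore at most $\ell^{-2}$, and its first absolute moment at most $\sqrt Q/\ell$.

For $a\in\mathcal A_j$, let $F_w^a$ equal $a_w^sm$ on $\{sx>0\}$, with the remaining mass at zero. For small $Q$ this crowd is permitted under hypothesis $j$.

Take a policy with error at most $\delta$ and expected cost at most $C_Q(\delta)+1$. This is $O(\Lambda)$ by the upper bound. Truncate it at $N=O(\Lambda)$ answers, adding at most $\eta$ to the error, and call the result $\pi$. By Lemma 1 (S), its real and coupled histories on $F^a$ are within distance $O(\ell^{-1/2})$.

We build a Poisson policy that simulates $\pi$. Suppose $\pi$ requests answer $t$ from a worker of class $w$ who has not announced. Give a fair coin, and compute

$$\gamma(dx)=L_x(t)\mathbb 1\{\zeta_x=t\}\,m(dx),\qquad h^s=\gamma(sx>0)\le2K\ell^{-2}.$$

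Take the actions $(w,+1,h^+)$ and $(w,-1,h^-)$. If a count is positive, let $s$ be its sign, preferring $+1$ if both are. The worker then announces a bias drawn from $\gamma(\cdot\mid sx>0)$, and her later answers are generated with that bias. Output what $\pi$ outputs. This policy does not use $a$ and takes at most $2N$ actions.

By (6) and Theorem 1, the expected effort spent on worker $i$ is at most

$$\frac{(1+\epsilon)\beta}{\kappa}\,\mathbb E\sigma_i=\frac{1+\epsilon+o(1)}{\Lambda}\,\mathbb E\sigma_i.\tag{7}$$

In particular the expected total effort is $O(1)$.

In both the simulation and the coupled system, an announcement of sign $s$ has probability $a_w^sh^s(1+O(\ell^{-2}))$. Given its sign, it has the same law in both. So the two can be coupled step by step, with failure probability $O(\ell^{-2})$ times the expected total effort.

The simulated and real histories are therefore within distance $o(1)$. The simulated run has error at most $\delta+2\eta$ for small $Q$. Since $N=O(\Lambda)$, the expected cost of the answers requested in it is at most $C_Q(\delta)+o(\Lambda)$. Multiplying (7) by $c_w$ and summing over workers gives

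$$\Pi(\delta+2\eta)\le(1+\epsilon)\liminf_{Q\to0}C_Q(\delta)/\Lambda.$$

Let $\eta,\epsilon\to0$. ∎

### A.5 Proof of the corollaries

*Proof of Corollary 1.* The upper bounds follow from Theorem 2.

In the Poisson problem the two parameters are $(1,0)$ and $(0,1)$. Give them equal prior weight and fix the random seed of a policy. Let $h$ be its total effort when all counts are zero. After total effort $y$ along this path, the probability that all counts were zero is at least $e^{-y/2}$, by convexity. The expected cost is thus at least

$$\int_0^he^{-y/2}dy=2(1-e^{-h/2}),$$

and the error is at least $e^{-h}/2$. Averaging over seeds gives $\mathbb Ee^{-h/2}\le\sqrt{2\delta}$. So $\Pi(\delta)\ge2(1-\sqrt{2\delta})$, and Theorem 3 gives the first lower bound.

For the uniform statement, monotonicity gives $C_Q(\delta)\ge C_Q(1/4)\ge c\log(1/Q)/Q$ for small $Q$. When all biases equal $s\sqrt Q\in[-1/2,1/2]$, one answer has divergence at most $3Q$ between the hypotheses. Wald's bound [19] then gives

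$$C_Q(\delta)\ge\frac{(1-2\delta)\log((1-\delta)/\delta)}{3Q}.$$

Together these cover all $Q,\delta\le1/4$. ∎

*Proof of Corollary 2.* Like $\Pi$, the function $R$ is finite and continuous. By truncation, choose a classical policy with error below $\delta$, cost close to $R(\delta)$ and a bounded number of actions. Replace each action by a fresh run of Agreement Search with a small error parameter $\delta'$.

Reversing all answers of a worker does not affect whether she is accepted. Signs are independent of qualities, so the accepted worker has sign $1$ with probability exactly $p_{j,w}$. The reported sign differs from hers with probability at most $\delta'$. For small $\delta'$, the error and the expected numbers of actions are thus arbitrarily close to those of the classical policy.

The bound of Theorem 2 decreases in $Q_w$. With parameter $\epsilon'$, each run therefore costs at most $(2+12\epsilon'+o(1))\Lambda c_w/r_w$ in expectation. This gives the upper bound.

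For the lower bound, apply Theorem 3 with $a_w^+=r_wp_{j,w}$ and $a_w^-=r_w(1-p_{j,w})$. In the crowds $F^a$, signs can be taken independent of qualities. The action $(w,s,h)$ is reproduced by taking a Poisson number of classical observations, with mean $hr_w$, and counting those equal to $s$. This costs $hc_w$ on average, so $R(\delta)\le\Pi(\delta)$. ∎

## B Proof of the technical lemma

*Proof of Lemma 1.* Generate the whole answer stream, regardless of dismissal.

(a) The identity holds for $t=1$. If it holds for $t-1$, the independence of $Y_t$ from the past gives $\mathbb P_x\{\tau>t-1\mid S_t\}=\bar V_t$. Multiply by the retention probability.

(b) Since $\mathbb E_0U_t=0$, we have $u_t=\mathbb E_0(-U_t)_+$. Hence $(t-1)u_t=\mathbb E_0(1-S_t^2/t)_+\le1$. By the central limit theorem this tends to $\int_{-1}^1(1-z^2)\phi(z)\,dz=2\phi(1)=\kappa$, where $\phi$ is the standard normal density.

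(c) We have $\mathbb E_xV_t=x^2+\mathbb E_x(-U_t)_+$. For $|x|<1$, the likelihood ratio of $|S_t|$ is $(1-x^2)^{t/2}\cosh(S_t\operatorname{artanh}x)$. It is nondecreasing in $|S_t|$, while $(-U_t)_+$ is nonincreasing in $|S_t|$. Hence $\mathbb E_x(-U_t)_+\le u_t$. The case $|x|=1$ follows by continuity.

(d) By symmetry take $s=1$. Then $r=\mathbb E_xf(S_t)/(t(t-1))$, where $f(y)=((y)_+^2-t)_+$ is nondecreasing. If $x\le0$, this gives $r\le u_t/2$, and both claims follow.

If $x>0$, the opposite sign has probability at most $u_t/2$. Subtracting it from (c) gives the first claim. For the second, start from fair coins with sum $S$, and overwrite each with $1$ with probability $x$. The number $D$ of overwritten coins is binomial and independent of $S$, and

$$f(S_t)\le f(S+2D)\le f(S)+4D|S|+4D^2.$$

The last two terms have total mean at most $8xt^{3/2}+4x^2t^2$. Divide by $t(t-1)\ge t^2/2$. ∎

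## C On the value of knowing the crowd

We prove Theorem 4. Take $K$ from Theorem 1 with $\epsilon=1$.

Run a policy for at most $N$ answers on *pure noise*, where all biases are zero. Let $\sigma_i$ be the number of answers of worker $i$. The coupled system agrees with pure noise until the first announcement. If $F(\{0\})\ge1/2$, then Lemma 1 (S), (5) and (6) bound the distance between the observations under $F$ and under pure noise by

$$K\sqrt{2N}\int|x|\,dF+2\sum_i\int\mathbb P_x\{\zeta_x\le\sigma_i\}\,F(dx).\tag{8}$$

Suppose both hypotheses are within distance $1/8$ of pure noise. Then under either one the policy stops within $N$ answers with probability at most $2\delta+1/4\le3/4$. Its expected cost is therefore at least $(N+1)/4$.

*Lower bound in (a).* Let $N=\lfloor c/Q_*\rfloor$ for a small constant $c$. By symmetry consider positive biases. Replace every bias below $2\sqrt{Q_*}$ by zero. Conditionally on the biases, this changes the law of the history by divergence at most $4Q_*N$, hence by distance at most $\sqrt{2c}$.

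Since $G([y,1])\le Q_*/y^2$, the new law $F$ satisfies $F(x\ne0)\le1/4$ and $\int x\,dF\le\sqrt{Q_*}$. Apply (8) with threshold $K^2$, and write $\zeta'_x$ for the corresponding times. The first term is $O(\sqrt c)$.

The function $y\mapsto\log L_y(t)$ is concave and vanishes at zero. So $\zeta_y\le\zeta'_x$ for $y\in[x/2,x]$, and

$$\mathbb P_x\{\zeta'_x\le\sigma_i\}\le2K^2\,\mathbb P_0\{\zeta_y\le\sigma_i\}\le2K\,\mathbb P_y\{\zeta_y\le\sigma_i\}.$$

Average over $y\in[x/2,x]$ and integrate in $x$. The resulting weight of $y$ is at most $(2/y)\,G([y,1])\le2Q_*y^{-3}$. By Theorem 1, the second term of (8) is $O(Q_*N)=O(c)$. For small $c$ the total distance is below $1/8$.

*Upper bound in (a).* We use a restarted sequential test, in the manner of [7, 8]. Let $x$ attain $Q_*$, and put $\lambda=G([x,1])$ and $b=\log(4/(\lambda\delta))$. For each new worker choose a random sign $s$. Question her until

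$$D_t=\sum_{i\le t}(sY_i-x/2)$$

leaves the interval $(-1/x,\,b/x)$. If it leaves at the top, output $s$. Otherwise hire another worker.

Let $y$ be the mean of $sY_i$. By Hoeffding's lemma, $e^{xD_t}$ is a supermartingale if $y\le0$, and $e^{-xD_t}$ is one if $y\ge x$. Each hire therefore gives a wrong output with probability at most $e^{-b}=\lambda\delta/4$. It gives a correct output with probability at least $\lambda(1-1/e)/2\ge\lambda/4$. So the error is at most $\delta$, and the expected number of hires is at most $4/\lambda$.

If $y\le x/4$, Wald's identity bounds the expected exit time by $10/x^2$. For any $y$ it is $O(b^2/x^2)$. Indeed, every step has size between $1/2$ and $3/2$, so the squared distance from the endpoint opposite to the drift gains at least $1/4$ per step in expectation.

The case $y>x/4$ has probability at most $G([x/4,1])\le16\lambda$. One hire thus costs $O(1+\lambda b^2)/x^2=O_\delta(1/x^2)$ on average. The total is $O_\delta(1/Q_*)$.

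*Part (b).* This follows from (a), Theorem 2 and $Q_*\le Q$.

*Part (c).* Keep $\ell$ and $x_0$ from Section A.4. For $x\in[x_0,1]$, let $G_x$ put mass $Q/x^2$ at $x$ and the rest at zero. Then $Q_*=Q$, so $\mathrm{OPT}(G_x)=O(1/Q)$.

Take $N=\lfloor c\ell/Q\rfloor$. The first term of (8) is $O(\ell^{-1/2})$ for every such $x$. The second terms for the two hypotheses add up to

$$\frac{2Q}{x^2}\sum_i\sum_{s=\pm1}\mathbb P_{sx}\{\zeta_{sx}\le\sigma_i\}.$$

The stopping times $\sigma_i$ do not depend on $x$. Average over $x\in[x_0,1]$ with density $1/(x\log(1/x_0))$. By Theorem 1, the average is at most

$$\frac{4QN}{\kappa\log(1/x_0)}=O(c).$$

For small $c$ and $Q$, some $x$ therefore puts both hypotheses within distance $1/8$ of pure noise. On $G_x$ the policy has expected cost at least $c\ell/(4Q)$. ∎
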